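# Facility Location from an Unordered Stream of Distances: Optimal Ratios in One and Two Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location with at most $k$ facilities when a general metric on $n$ points is given as a stream of its pairwise distances. The distances arrive in adversarial order, possibly with deletions, and there is no distance oracle. We show that memory polynomial in $k$ and polylogarithmic in $n$ and the largest input number is enough.

If all facility costs are equal, as in $k$-median, one pass gives approximation ratio $2+\epsilon$. If the costs are arbitrary and accompany the distances, two passes give ratio $3+\epsilon$. Both algorithms are randomized and use $\tilde O(k^8/\epsilon^6)$ bits. They end with an exhaustive search on a small summary, which can be replaced by a polynomial time algorithm at a constant factor loss. For $k$-means with centers among the input points, one pass and $\tilde O(k^{16}/\epsilon^{12})$ bits give ratio $4+\epsilon$.

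Any fixed ratio below $2$, $3$ or $4$, respectively, requires $\Omega(n/\ell)$ bits in $\ell$ passes. When deletions are allowed, the second pass for arbitrary costs is also necessary: in one pass, every constant ratio requires $\Omega(n^{1/4})$ bits, already for $k=2$.

## 1 Introduction

A data set that resides in secondary storage is best processed by a few sequential scans, with a working memory much smaller than the data. Streaming algorithms for metric clustering achieve this under an assumption on the input: the stream consists of points, and the distance between two stored points can be computed on demand. The assumption fails when the distances are themselves the data, for example measured latencies or travel times.

Chang [6] raises this issue in his work on pass-efficient facility location. If each point arrives with its whole row of the distance matrix, his algorithm finds an $O(\ell)$ approximation in $3(\ell-1)$ passes and stores about $(k^*)^2n^{4/\ell}$ numbers, where $k^*$ is the size of its solution. However, the pass-efficient model for matrices [12] allows the entries to come in any order. In such a stream even the distance from a point to a known set of facilities is spread over unrelated positions. We ask whether clustering is still possible with much less than one bit of memory per point.

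Let $X=\{1,\dots,n\}$. Distances between distinct points are integers in $[1,\Delta]$, and facility costs $f_x$ are integers in $[0,\Delta]$. A *record* consists of a pair $\{x,y\}$, its distance, and $f_x,f_y$. An *insertion-only distance stream* lists one record for each pair, in arbitrary order. A *dynamic distance stream* may also delete a record by quoting it in full. At its end exactly one record per pair remains, and only these records must form a metric. The algorithm knows $n$, $\Delta$ and $k$. The notation $\tilde O$ hides powers of $\log(n\Delta)$.

For a fixed integer $z\ge1$ and a nonempty $F\subseteq X$, put
$$\mathrm{service}(F)=\sum_{x\in X}d(x,F)^z,\qquad \mathrm{cost}(F)=\sum_{x\in F}f_x+\mathrm{service}(F).$$
The *$k$-facility location problem* is to minimize $\mathrm{cost}(F)$ subject to $|F|\le k$. With zero facility costs it is $k$-median for $z=1$ and $k$-means for $z=2$. Solving it also solves ordinary facility location whenever some optimum solution has at most $k$ facilities.

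### 1.1 Our Results and Techniques

Our main result is that one pass over a dynamic distance stream yields a coreset, together with approximate distances between its points. There are two obstacles. The coreset must contain points from small, remote clusters, which uniform sampling misses. Moreover, these points are identified only at the end of the pass, after their distances have gone by.

We handle both with linear algebra. Take a random sample of the points and link two of them if their distance is below a random threshold. When the sampling rate matches the threshold, the adjacency matrix has rank $\tilde O(k)$, although the sample may be far too large to store. A small sketch of this matrix reveals a short list containing all isolated vertices.

To recover distances we work in characteristic two. By the theorem behind the Lights Out puzzle [24], the indicator vector of every connected component lies in the column space of the matrix. For an isolated vertex $x$, this lets us compute a vector that equals $1$ at $x$ and sums to $0$ on every other component. Low rank also forces the components to have small diameter, so randomly rounded distances are constant between components. When we multiply a sketch of the rounded distance matrix by the vectors for $x$ and $y$, everything cancels except the rounded value of $d(x,y)$.

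#### 1.1.1 Summary of Results

1. Section 2 gives the one pass coreset algorithm, which uses $\tilde O(k^{8z}/\epsilon^{6z})$ bits.
2. Section 3 derives, in the same space, ratio $2^z+\epsilon$ in one pass for equal facility costs and ratio $3^z+\epsilon$ in two passes for arbitrary costs. These ratios take time exponential in $k$.
3. Section 4 shows that any smaller fixed ratio needs $\Omega(n/\ell)$ bits in $\ell$ passes, even without deletions. It also shows, for $z=1$, that one pass over a dynamic stream needs $\Omega(n^{1/4})$ bits for any constant ratio with arbitrary costs.

Thus, for $z=1$ and dynamic streams, the infimum of the ratios achievable in space $\mathrm{poly}(k,\log(n\Delta))$ is as follows.

| Facility costs | One pass | From two to polylogarithmically many passes |
|---|---|---|
| equal | $2$ | $2$ |
| arbitrary | no constant | $3$ |

### 1.2 Related Work

With a distance oracle, Guha *et al* [18] and Charikar *et al* [7] gave one pass constant factor algorithms for $k$-median, and small coresets were built by Chen [8] and by Feldman and Langberg [14]. Braverman *et al* [5] proved a factor $2$ barrier for bicriterion solutions in that model. Algorithms for dynamic geometric streams [4, 11] hash the coordinates of points. None of these algorithms applies to separate distance records.

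Chen, Khanna and Tan [9] study insertion-only distance streams under the name *metric streams*. They show that estimating the minimum spanning tree cost within a constant factor takes $\Omega(n)$ space in one pass. For clustering, a streaming spanner [13] gives ratio $O(t)$ in space $\tilde O(n^{1+1/t})$. Uniform sampling [23] uses little space but has an additive error that depends on the diameter. We know of no earlier constant factor algorithm in this model that uses $o(n)$ space for every fixed $k$. For large $k$, spanners still use less space than our algorithm.

We borrow several tools. Sampling by the radii of Mettu and Plaxton [21] appears in [11], following their use for cost estimation in [1]. Our randomized radii resemble the shifted distances of [22]. The sampling analysis follows the pattern of [8, 14], and guessing the optimum with detectable failure follows [4]. Two-sided rank sketches are standard [10].

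### 1.3 Review of Chang's algorithm

The algorithm of [6] repeats three steps: sample the remaining points, solve the sample using nearby facilities of each cost class, and discard the points that are served well. Later rounds sample at higher rates and so reach smaller clusters.

Discarding $x$ requires $d(x,F)$ at the moment $x$ is read, and this is unavailable to us. We instead use all sampling rates at once and never discard anything during the pass. The large clusters cancel algebraically afterwards. We keep Chang's device of fetching a nearby facility from each cost class, which is our second pass.

## 2 The Algorithm: One-Pass Summary

In this section, $\mathrm{OPT}$ is the minimum of $\mathrm{service}(F)$ over $|F|\le k$. Constants may depend on $z$.

**Theorem 1** *For $\epsilon\in(0,1)$, algorithm **One-Pass Summary** makes one pass over a dynamic distance stream, uses $\tilde O(k^{8z}/\epsilon^{6z})$ bits, and runs in polynomial time. With probability at least $1-1/n$ it outputs a set $P\subseteq X$ of $\tilde O(k/\epsilon^{2z})$ points, weights $w$, and a metric $\hat d$ on $P$ such that:*

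*(a) For every $F\subseteq X$ with $1\le|F|\le k$, we have $\sum_{x\in P}w(x)d(x,F)^z=(1\pm\epsilon)\,\mathrm{service}(F)$.*

*(b) There are numbers $e(x)\ge0$ with $\sum_{x\in P}w(x)e(x)^z\le\epsilon^z\mathrm{OPT}$ and*
$$d(x,y)\le\hat d(x,y)\le(1+\epsilon)d(x,y)+e(x)\qquad(x,y\in P).$$

We assume $k<n$ and $\epsilon\ge1/n$, since otherwise the whole matrix fits in memory. Then $1\le\mathrm{OPT}\le n\Delta^z$. It suffices to prove (a) and (b) for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$.

Let $L$ be an even integer of about $c\log(n\Delta)$, and set
$$\eta=\epsilon/L^2,\qquad b=L/\eta^{2z},\qquad R=5k+9L,\qquad Q=\lceil c_1L^{z+1}k^{2z-1}R^{2z}b/\eta^z\rceil .$$
The constants $c_1$ and $c_2$ (used below) are large, and $c$ is chosen after them. *With high probability* means with probability $1-2^{-\Omega(L)}$. This is preserved by a union bound over $(nL)^{O(1)}$ events.

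The stream is read only by the subroutine **One-Pass Read** of Section 2.1. Its input is a family of *classes* $V\subseteq X$, whose membership can be computed from stored bits. Each class has a *resolution* $r_V$, which is a power of two, and a *link length* $s_V\le r_V/(32R^2)$. The *link graph* of $V$ joins points of $V$ at distance at most $s_V$. Let $A_V$ be its adjacency matrix over $\mathbb F_2$, with ones on the diagonal.

With high probability, the subroutine fails if and only if some $A_V$ has rank at least $R$. If it does not fail, it *reads* fewer than $R$ points of each class, including all isolated vertices. For $x$ read in $V$ and $y$ read in $V'$, it returns a number
$$\tilde d(x,y)\in\big[d(x,y),\ d(x,y)+\max(r_V,r_{V'})\big].\tag{1}$$

**Algorithm One-Pass Summary.**
For each $\mu=2^j/k$ with $1\le2^j\le2n\Delta^z$, perform $L$ independent runs of the following steps. All runs share one pass.

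1. Draw independent functions $u_0,\dots,u_L:X\to(0,1]$, each with $kL$-wise independent uniform values. Put $u(x)=\min_iu_i(x)$. Let $r(x)$ be the largest power of two not exceeding $\eta(\mu u(x)/b)^{1/z}$, and let $W_r=\{x:r(x)=r\}$.

2. For each possible $r$, draw $s_r$ uniformly from $[r/(64R^2),\,r/(32R^2)]$. Split $W_r$ into $Q$ buckets by an $L$-wise independent hash function, and do so $L$ times independently. Each bucket is a class with resolution $r$ and link length $s_r$.

3. Run **One-Pass Read** on these classes. If it fails, abandon the run. Otherwise let $Y$ be the set of points read. Fix one estimate $\tilde d$ for each pair in $Y$, with $\tilde d(x,x)=0$.

4. For $x\in Y$ compute
$$\hat g(x)=\max_{1\le i\le L}\ \min_{y\in Y}\big\{\tilde d(x,y)+(\mu u_i(y))^{1/z}\big\},\qquad \hat\pi(x)=\min\{1,\,b\,\hat g(x)^z/\mu\}.$$
Set $P=\{x\in Y:u_0(x)\le\hat\pi(x)\}$ and $w(x)=1/\hat\pi(x)$. Abandon the run if $|P|>c_2kbL^2$.

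Choose a surviving run with the least $\mu$. Output its $P$ and $w$, and the shortest path metric $\hat d$ of $\tilde d$ on $P$.

**Remark** The values of the $u_i$ are drawn from the multiples of $2^{-L}$, so there are at most $L+2$ possible resolutions. We use $\Pr[u_i(x)\le p]\le p$ for all $p$, and the reverse inequality only for $p\ge1/(2n)$. We ignore the resulting relative error of $2^{-\Omega(L)}$, as well as the error from computing roots to $O(L)$ bits. Only the integer part of $s_r$ has to be stored.

We first analyze an ideal sample (Lemmas 3 and 4). We then show that a surviving run nearly reproduces it (Lemma 5), and that a run with the right $\mu$ is likely to survive (Lemma 6).

**Lemma 2** *Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent random variables in $[0,B]$. For $0<\delta\le1$, we have $|Z-\mathrm EZ|\le\delta\,\mathrm EZ+4tB/\delta$ except with probability $8\cdot2^{-t}$.*

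PROOF: Scale so that $B=1$. Bellare and Rompel [3] prove that $\Pr[|Z-\mathrm EZ|\ge A]\le8((t\,\mathrm EZ+t^2)/A^2)^{t/2}$. For $A=\delta\,\mathrm EZ+4t/\delta$ we have $A^2\ge8(t\,\mathrm EZ+t^2)$. □

**Definition 1** *For a given run, let*
$$g_i(x)=\min_{y\in X}\big\{d(x,y)+(\mu u_i(y))^{1/z}\big\},\qquad g(x)=\max_{1\le i\le L}g_i(x).$$
*Let $B(x,r)$ and $B^\circ(x,r)$ be the closed and open balls. Let $\rho^-(x)$ and $\rho^+(x)$ be the least $r$ for which $r^z|B(x,r)|$ is at least $\mu/2$ and at least $20L\mu$, respectively.*

The function $g$ is $1$-Lipschitz, and $g(x)^z\le\mu$. Taking limits from the left gives
$$\rho^-(x)^z\,|B^\circ(x,\rho^-(x))|\le\mu/2,\qquad \rho^+(x)^z\,|B^\circ(x,\rho^+(x))|\le20L\mu.\tag{2}$$
Fix a set $O$ of at most $k$ points with $\mathrm{service}(O)=\mathrm{OPT}$. Let $o(x)$ be a nearest point of $O$ to $x$, and let $d_x=d(x,O)$.

**Lemma 3** *With high probability, $\rho^-(x)\le g(x)\le2\rho^+(x)$ for all $x$. In that case $g(x)^z|B(x,g(x))|\ge\mu/2$ for all $x$, and $\sum_xg(x)^z=O(\mathrm{OPT}+L^2k\mu)$.*

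PROOF: If $g_i(x)<\rho^-(x)$, then some $y\in B^\circ(x,\rho^-(x))$ has $u_i(y)<\rho^-(x)^z/\mu$. By (2) this has probability at most $1/2$. It therefore happens for all $i$ with probability at most $2^{-L}$.

The upper bound is immediate if $\rho^+(x)^z\ge\mu$. Otherwise, the expected number of $y\in B(x,\rho^+(x))$ with $u_i(y)\le\rho^+(x)^z/\mu$ is at least $20L$. Lemma 2 with $t=L$ and $\delta=1/2$ gives such a $y$ with high probability, and then $g_i(x)\le2\rho^+(x)$.

The first consequence follows from $g\ge\rho^-$. It shows that $\mu/(2n)\le g(x)^z\le\mu$.

For the second, points with $g(x)\le8d_x$ contribute $O(\mathrm{OPT})$. Group the other points by $o(x)$ and by the dyadic interval $[r,2r)$ containing $g(x)$. There are $O(kL)$ groups. If $x,y$ are in one group, then $d(x,y)\le d_x+d_y<r/2\le\rho^+(x)$. By (2) the group has $O(L\mu/r^z)$ points, so it contributes $O(L\mu)$. □

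For $\beta\in[b,2b]$ put $\pi_\beta(x)=\min\{1,\beta g(x)^z/\mu\}$. Define $w_\beta(x)=1/\pi_\beta(x)$ if $u_0(x)\le\pi_\beta(x)$, and $w_\beta(x)=0$ otherwise.

**Lemma 4** *Suppose $k\mu\le2\,\mathrm{OPT}$, and fix $\beta\in[b,2b]$. With high probability, $\sum_xw_\beta(x)g(x)^z=O(L^2\mathrm{OPT})$, and for every $F$ with $1\le|F|\le k$,*
$$\sum_xw_\beta(x)d(x,F)^z=(1\pm O(\epsilon))\,\mathrm{service}(F).$$

PROOF: Fix $u_1,\dots,u_L$ satisfying Lemma 3, so that $\sum_xg(x)^z=O(L^2\mathrm{OPT})$. Each $w_\beta(x)$ has mean $1$. Points with $\pi_\beta(x)=1$ cause no error, and all other points satisfy $w_\beta(x)g(x)^z\le\mu/b$. We apply Lemma 2 to these other points only. With $t=L$ and $\delta=1$ it gives the first assertion.

Scan the points by increasing $g$. Call $a$ an *anchor* if $B(a,2g(a))$ is disjoint from the corresponding balls of earlier anchors. Every $x$ then has an anchor $a(x)$ with $g(a(x))\le g(x)$ and $d(x,a(x))\le4g(x)$. Let $T_a=\{x:a(x)=a\}$. Lemma 2 with $t=L$ and $\delta=\eta$ gives, with high probability for all anchors,
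$$\big|w_\beta(T_a)-|T_a|\big|\le\eta|T_a|+4\eta\mu/g(a)^z.\tag{3}$$

Consider any $F$. Write $S=\mathrm{service}(F)\ge\mathrm{OPT}$ and $\alpha(x)=d(a(x),F)^z$. Then $\sum_x\alpha(x)=O(L^2S)$.

**Claim:** $\sum_a\mu\,d(a,F)^z/g(a)^z=O(S)$, where the sum is over anchors.

PROOF OF CLAIM: By disjointness, at most $k$ anchors have $d(a,F)\le2g(a)$, and each contributes at most $2^z\mu$. For any other anchor, every $x\in B(a,g(a))$ has $d(x,F)\ge d(a,F)/2$. Since $\mu/g(a)^z\le2|B(a,g(a))|$, this anchor contributes at most $2^{z+1}\sum_{x\in B(a,g(a))}d(x,F)^z$. These balls are disjoint. □

By (3) and the claim,
$$\Big|\sum_x(w_\beta(x)-1)\alpha(x)\Big|=O(\eta L^2S)=O(\epsilon S).\tag{4}$$

For $p,q\ge0$ with $|p-q|\le\tau$ we have $|p^z-q^z|\le z(q+\tau)^{z-1}\tau\le\eta q^z+O(\eta^{1-z})\tau^z$. To see the last step, distinguish whether $\tau$ is below a small constant times $\eta q$. We may therefore write
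$$d(x,F)^z=\alpha(x)+h(x)+h'(x),\qquad |h(x)|\le Kg(x)^z,\quad |h'(x)|\le\eta\,\alpha(x),$$
where $1\le K=O(\eta^{1-z})$ and $h,h'$ do not depend on $u_0$.

By (4), the sampling error for $h'$ is at most $\eta\sum_x(w_\beta(x)+1)\alpha(x)=O(\epsilon S)$. For the positive and negative parts of $h$, apply Lemma 2 with $t=kL$, $B=K\mu/b$ and $\delta=\eta/K$. The error for each part is at most
$$\eta\sum_xg(x)^z+\frac{4kLK^2\mu}{b\eta}=O(\eta L^2\mathrm{OPT}+\eta k\mu)=O(\epsilon S),$$
except with probability $8\cdot2^{-kL}$. A union bound over the at most $n^k$ sets $F$ finishes the proof. □

From Step 1 we have, for every point $x$ and resolution $r$,
$$\Pr[x\in W_r]\le p_r:=(L+1)\,b\,(2r/\eta)^z/\mu.\tag{5}$$
Put $b^+=b/(1-\eta)^z\le2b$, and extend $w$ by zero outside $P$.

**Lemma 5** *With high probability, a run that reaches Step 4 satisfies*
$$(b/b^+)\,w_b(x)\le w(x)\le(b^+/b)\,w_{b^+}(x)\qquad(x\in X),$$
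$$d(x,y)\le\hat d(x,y)\le(1+2\eta)d(x,y)+2\eta g(x)\qquad(x,y\in P).$$

PROOF: Call $x$ *wanted* if $u(x)\le b\,g(x)^z/\mu$. A wanted point has $r(x)\le\eta g(x)\le2\eta\rho^+(x)$. We first show that all wanted points are read.

For any $x$ and any resolution $r\le2\eta\rho^+(x)$, (2) and (5) show that $W_r\cap B^\circ(x,\rho^+(x))$ has expected size $O(L^2b)$. By Lemma 2, with high probability all these sets have size $O(L^2b)\le Q/2$. Fix such $u_0,\dots,u_L$, and let $x$ be wanted, with $r=r(x)$. Since $s_r<\rho^+(x)$, at most $Q/2$ points of $W_r$ are within $s_r$ of $x$. Each hash function thus isolates $x$ in its bucket with probability at least $1/2$. With high probability one of the $L$ functions does, and $x\in Y$.

Let $x\in Y$, and let $y$ attain the minimum in $g_i(x)$. Then $g_i(y)=(\mu u_i(y))^{1/z}$, because a better choice for $y$ would also be better for $x$. Hence $y$ is wanted, so $y\in Y$. Also $r(y)\le\eta(\mu u_i(y))^{1/z}\le\eta g(x)$. By (1),
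$$g(x)\le\hat g(x)\le g(x)+\max\{r(x),\eta g(x)\}.$$

If $x\in P$, then $u_0(x)\le b\,\hat g(x)^z/\mu$, so $r(x)\le\eta\hat g(x)$. The last display now gives $\hat g(x)\le g(x)/(1-\eta)$. Consequently
$$\pi_b(x)\le\hat\pi(x)\le\pi_{b^+}(x)\le(b^+/b)\,\pi_b(x)\qquad(x\in P).$$
Conversely, if $u_0(x)\le\pi_b(x)$, then $x$ is wanted, so it is read, and $\hat g\ge g$ places it in $P$. These two facts give the bounds on $w$.

For $x,y\in P$ we have $r(x)\le2\eta g(x)$ and $r(y)\le2\eta g(y)\le2\eta(g(x)+d(x,y))$. So (1) gives the distance bounds for $\tilde d$. Taking shortest paths cannot increase an estimate, and by the triangle inequality it cannot bring one below $d$. □

**Lemma 6** *If $\mathrm{OPT}\le k\mu<2\,\mathrm{OPT}$, a run survives with probability at least $1/2$.*

PROOF: Fix a resolution $r$. Write $\sigma=r/(64R^2)$ and $s=s_r$, so that $s$ is uniform in $[\sigma,2\sigma]$. Define
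$$\mathrm{gap}(o)=\min_{o'\in O}|d(o,o')-s|\quad(o\in O),\qquad E=\{x:2d_x\ge\mathrm{gap}(o(x))\}.$$
The minimum includes $o'=o$. For $x,y\notin E$,
$$|d(x,y)-d(o(x),o(y))|\le d_x+d_y<|d(o(x),o(y))-s|.$$
Thus whether $d(x,y)\le s$ depends only on $o(x)$ and $o(y)$. For every class $V\subseteq W_r$ it follows that
$$\mathrm{rank}\,A_V\le k+2|V\cap E|.\tag{6}$$

Let $\delta=1/(10(L+2))$ and $\tau=\delta\sigma/(8k^2)$. Some gap is at most $2\tau$ with probability at most $4k^2\tau/\sigma=\delta/2$. Otherwise every point of $E$ has $d_x>\tau$. A point with $d_x>\tau$ lies in $E$ with probability at most $4kd_x/\sigma\le4kd_x^z/(\sigma\tau^{z-1})$. By Markov's inequality, with probability at least $1-\delta$,
$$|E|\le(8/\delta)^zk^{2z-1}\,\mathrm{OPT}/\sigma^z.$$
This holds for all resolutions with probability at least $9/10$.

Fix such link lengths. By (5), the expected size of $V\cap E$ is at most $|E|p_r/Q$, which is at most $k$ by the choice of $Q$. Lemma 2 gives $|V\cap E|\le2k+4L$ for all classes with high probability. By (6), every rank is then at most $5k+8L<R$, and the run reaches Step 4.

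By Lemma 5, $P$ lies in the support of $w_{b^+}$. By Lemmas 3 and 2, this support has size $O(kbL^2)$ with high probability. □

PROOF OF THEOREM 1: One value of $\mu$ satisfies the hypothesis of Lemma 6, and with high probability one of its $L$ runs survives. The chosen run therefore has $k\mu\le2\,\mathrm{OPT}$. With high probability Lemmas 4 and 5 hold for all such runs, with $\beta=b$ and $\beta=b^+$. They give (a), and they give (b) with $e(x)=2\eta g(x)$, since $\eta^zL^2\le\epsilon^z$. Step 4 bounds $|P|$.

There are $O(L^2)$ runs, each with $O(L^2Q)$ classes. By Lemma 7 below, the space is $\tilde O(Q^2R^2)=\tilde O(k^{8z}/\epsilon^{6z})$. This includes all random seeds. □

### 2.1 Reading distances in one pass

Let $\mathbb F$ be a field of size $2^{\Theta(L)}$, with a large constant in the exponent. We encode $O(L)$-bit integers injectively as elements of $\mathbb F$. For $\alpha\in\mathbb F$, let $H_\alpha$ be the $R\times n$ matrix with entries $\alpha^{ix}$, for $1\le i\le R$ and $x\in X$.

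We use a fact of Gabizon and Raz [15]: *if $U\subseteq\mathbb F^n$ is a subspace of dimension $q\le R$, then $H_\alpha$ is injective on $U$ for all but $nR^2$ values of $\alpha$.* Indeed, view vectors as polynomials $\sum_xv_xT^x$ and choose a basis $v_1,\dots,v_q$ of increasing degrees. In $\det(v_j(T^i))_{i,j\le q}$ the diagonal term has strictly the largest degree. So the determinant is a nonzero polynomial of degree at most $nR^2$.

Below, matrices indexed by classes are padded with zeros to size $n\times n$. We write $\mathbf 1_T$ for the indicator vector of $T$, and $\mathbf e_x=\mathbf 1_{\{x\}}$.

**Algorithm One-Pass Read.**

1. Let $G$ and $H$ be copies of $H_\alpha$ for two independent uniform values of $\alpha$. For each class $V$, maintain $M_V=GA_VH^{\mathsf T}$.

2. For each ordered pair of classes $V,V'$, possibly equal, put $\gamma=\max(r_V,r_{V'})$ and do the following $L$ times. Draw $\theta$ uniformly from $[0,\gamma)$. Let $D$ be the $V\times V'$ matrix whose $(x,y)$ entry encodes $\lfloor(d(x,y)+\theta)/\gamma\rfloor$, and maintain $HDH^{\mathsf T}$.

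3. After the pass, fail if some $M_V$ has rank $R$. Otherwise, read $x\in V$ if there is a vector $\phi_x\in\mathbb F^R$ with
$$M_V\phi_x=G\mathbf e_x,\qquad \mathbf 1_V^{\mathsf T}H^{\mathsf T}\phi_x=1.$$

4. For $x$ read in $V$ and $y$ read in $V'$, decode $\phi_x^{\mathsf T}(HDH^{\mathsf T})\phi_y$ as an integer $j$, and form the estimate $(j+1)\gamma-\theta$. Return a median of the $L$ estimates.

A record determines two entries of each underlying matrix, so its contribution to each sketch can be added when it is inserted and subtracted when it is deleted. The diagonal entries are added without looking at the stream. Since $\gamma$ is a power of two and distances are integers, $\theta$ may be replaced by its integer part.

**Lemma 7** *On $m\le(nL)^{O(1)}$ classes with resolutions between $2^{-O(L)}$ and $2^{O(L)}$, **One-Pass Read** uses $\tilde O(m^2R^2)$ bits and polynomial time. With high probability it has the properties stated before (1), and its estimates satisfy (1).*

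PROOF: The resource bounds are immediate. Fix a class $V$ and write $A=A_V$. Its rank is the same over $\mathbb F$ as over $\mathbb F_2$. Applying the Gabizon–Raz fact first to $H$ and then to $G$ shows that, with high probability,
$$\mathrm{rank}\,M_V=\mathrm{rank}\,AH^{\mathsf T}=\min(R,\mathrm{rank}\,A).$$
So failure is reported correctly.

Suppose now that all ranks are below $R$. Then $AH^{\mathsf T}$ and $A$ have the same column space. With high probability, for every $x$, the matrix $G$ is injective on the span of this space and $\mathbf e_x$. Hence $M_V\phi=G\mathbf e_x$ holds if and only if $\psi=H^{\mathsf T}\phi$ satisfies $A\psi=\mathbf e_x$. In particular, every point $x$ that is read has $\mathbf e_x$ in the column space of $A$, so fewer than $R$ points are read.

**Claim** (Sutner [24]): *For every component $T$ of the link graph there is a vector $\zeta_T$, supported on $T$, with $A\zeta_T=\mathbf 1_T$.*

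PROOF OF CLAIM: Work over $\mathbb F_2$ with the block $A_T$ of $A$ on $T$. It is symmetric with unit diagonal, so $v^{\mathsf T}A_Tv=\sum_xv_x$. Therefore $\mathbf 1_T$ is orthogonal to the kernel of $A_T$. By symmetry, the orthogonal complement of the kernel is the column space. □

If $A\psi=\mathbf e_x$, the claim gives $\mathbf 1_T^{\mathsf T}\psi=\zeta_T^{\mathsf T}A\psi=\zeta_T(x)$, which is zero when $x\notin T$. Together with the second condition of Step 3, this shows that for each point $x$ that is read, $\psi_x=H^{\mathsf T}\phi_x$ satisfies
$$\sum_{v\in T}\psi_x(v)=\begin{cases}1&\text{if }x\in T,\\0&\text{if }x\notin T\end{cases}\tag{7}$$
for every component $T$. If $x$ is isolated, then $\mathbf e_x$ is a column of $A$, so the first equation of Step 3 has a solution. Since $\zeta_{\{x\}}=\mathbf e_x$, the second equation holds as well. Thus all isolated vertices are read.

An independent set of the link graph gives an identity submatrix of $A$, so it has fewer than $R$ vertices. Hence there are fewer than $R$ components. Taking every other vertex of a longest shortest path in each component also gives an independent set. So the diameters of the components, measured by $d$, sum to at most $2Rs_V$.

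For components $T$ of $V$ and $T'$ of $V'$, the distances between $T$ and $T'$ lie in an interval of length $\mathrm{diam}\,T+\mathrm{diam}\,T'$. The probability over $\theta$ that $D$ is nonconstant on some block $T\times T'$ is therefore at most
$$\sum_{T,T'}\frac{\mathrm{diam}\,T+\mathrm{diam}\,T'}{\gamma}\le\frac{2R^2(s_V+s_{V'})}{\gamma}\le\frac18.$$
When $D$ is constant on every block, (7) gives
$$\phi_x^{\mathsf T}HDH^{\mathsf T}\phi_y=\psi_x^{\mathsf T}D\psi_y=D(x,y),$$
and the estimate lies in $[d(x,y),d(x,y)+\gamma]$. With high probability this happens in more than half of the $L$ repetitions, so the median satisfies (1). □

## 3 $k$-Facility Location

**Theorem 8** *On dynamic distance streams, with probability at least $1-2/n$ and using $\tilde O(k^{8z}/\epsilon^{6z})$ bits, $k$-facility location can be approximated*

*(i) within $2^z+\epsilon$ in one pass, if all facility costs are equal;*

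*(ii) within $3^z+\epsilon$ in two passes, for arbitrary facility costs.*

*Both algorithms output a solution and an estimate of the optimum cost with the stated ratio.*

We use $\ell_0$-samplers [19]. Such a sampler stores $\tilde O(1)$ bits under insertions and deletions of records. With high probability it returns one of the remaining records, or reports that none remains.

**Algorithm Unordered $k$-FL.**

1. Compute $(P,w,\hat d)$ by **One-Pass Summary**. In case (i), the *candidates* are the points of $P$; go to Step 3.

2. Make a second pass. For every $p\in P$, cost bound $t\in\{0,1,2,4,\dots\}$ and radius $(1+\epsilon)^j$, both up to $2\Delta$, sample a record $\{p,y\}$ with $f_y\le t$ and $d(p,y)\le(1+\epsilon)^j$. Each point $y$ found is a candidate *attached* to $p$. The point $p$, whose cost appears in these records, is also a candidate attached to $p$. For a candidate $y$ attached to $p$, put $\hat d(x,y)=\hat d(x,p)+d(p,y)$. A point attached several times counts as several candidates.

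3. Output a set $F$ of at most $k$ candidates that minimizes
$$\widehat{\mathrm{cost}}(F)=\sum_{y\in F}f_y+\sum_{x\in P}w(x)\hat d(x,F)^z,$$
together with the estimate $\widehat{\mathrm{cost}}(F)/(1-\epsilon)$.

PROOF OF THEOREM 8: The second pass uses $\tilde O(|P|/\epsilon)$ additional bits. Since $\hat d\ge d$, Theorem 1(a) gives $\mathrm{cost}(F)\le\widehat{\mathrm{cost}}(F)/(1-\epsilon)$ for every set considered in Step 3. It remains to exhibit a set with small $\widehat{\mathrm{cost}}$.

Let $F^*$ be an optimum solution. For $o\in F^*$, let $p(o)$ be a point of $P$ nearest to $o$. If $x\in P$ is served by $o$, then $d(o,p(o))\le d(x,F^*)$, and so $d(x,p(o))\le2d(x,F^*)$.

In case (i), replace each $o$ by $p(o)$ and put $\kappa=2$. In case (ii), some candidate $y$ attached to $p(o)$ has $f_y\le2f_o$ and $d(p(o),y)\le(1+\epsilon)d(p(o),o)$. Replace $o$ by $y$ and put $\kappa=3$. In both cases the resulting set $F'$ has at most twice the facility cost of $F^*$, and Theorem 1(b) gives
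$$\hat d(x,F')\le\kappa(1+\epsilon)d(x,F^*)+e(x)\qquad(x\in P).$$
By Minkowski's inequality, Theorem 1, and $\mathrm{OPT}\le\mathrm{service}(F^*)$,
$$\Big(\sum_{x\in P}w(x)\hat d(x,F')^z\Big)^{1/z}\le\big(\kappa(1+\epsilon)^2+\epsilon\big)\,\mathrm{service}(F^*)^{1/z}.$$
Hence $\widehat{\mathrm{cost}}(F')\le(\kappa^z+O(\epsilon))\,\mathrm{cost}(F^*)$. Rescaling $\epsilon$ finishes the proof. □

**Remark** Step 3 is an ordinary weighted metric instance, with the candidates as leaves attached to $P$. Replacing exhaustive search by a polynomial time $\alpha$-approximation multiplies the ratio by $\alpha$ and makes the whole algorithm polynomial time.

## 4 Lower bounds for clustering distance streams

Both bounds apply to randomized algorithms that succeed with probability at least $2/3$. They hold whether the algorithm outputs a solution or only an estimate of the optimum cost. In both, $\Delta=n^{O(1)}$.

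The first bound uses multiparty disjointness, as McGregor and Vu [20] do for coverage, together with the distances $1$ and $3$ of Guha and Khuller [17].

**Theorem 9** *Fix $z$ and $\epsilon>0$. On insertion-only distance streams, an $\ell$ pass algorithm needs $\Omega(n/\ell)$ bits to achieve any of the following:*

*(i) ratio $2^z-\epsilon$ with equal facility costs, for any $k\ge1$;*

*(ii) ratio $3^z-\epsilon$ with arbitrary facility costs, for any $k\ge1$;*

*(iii) ratio $2^z-\epsilon$ with zero facility costs, for any $k\le n/2$.*

PROOF: Suppose $T$ players hold sets $S_1,\dots,S_T\subseteq[N]$. Either the sets are pairwise disjoint, or they share one common element and are otherwise disjoint. Deciding which case holds takes $\Omega(N/T)$ bits of randomized communication on a shared blackboard [16].

Let $\kappa=3$ in case (ii) and $\kappa=2$ otherwise, and put $Z=\kappa^z$. Choose a constant $T$ with $Z(T-1)>(Z-\epsilon)(T+2Z)$. Create candidates $y_1,\dots,y_N$ and $T$ blocks of $N$ clients each. The distance from $y_i$ to a client in block $t$ is $1$ if $i\in S_t$, and $\kappa$ otherwise. All other distances are $2$. This is a metric, and each record is known to some player.

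In case (i) every point costs $ZN$. In case (ii) candidates cost $ZN$ and clients cost $ZTN$. In case (iii) take $k=1$ for now.

If there is a common element, opening its candidate alone costs at most $(T+2Z)N$. Any solution without such a candidate costs at least $Z(T-1)N$. In case (iii) this holds because its one facility is closer than $\kappa$ to at most $N$ clients. In case (ii) a solution that opens a client already pays $ZTN$. In the remaining situations each facility lowers the clients' total cost from $ZTN$ by at most $ZN$, which is its opening cost.

An estimate thus decides the problem. So does a solution. If a common element exists, the solution contains its candidate and has at most $T$ facilities, and two players can test these using $O(T\log N)$ bits.

The players simulate an $s$-bit algorithm with $O(\ell Ts)$ bits of communication, so $s=\Omega(n/\ell)$. For larger $k$ in case (iii), add $k-1$ points at distance $10Z^2n$ from all others. Every acceptable solution opens these points and one more. □

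### 4.1 One pass is not enough for arbitrary costs

**Theorem 10** *Let $z=1$, let $k\ge2$, and let $C\ge1$ be an integer. For infinitely many $n$, every one pass $C$-approximation algorithm for $k$-facility location on dynamic distance streams needs $\Omega(n^{1/4}/C^{3/2})$ bits. This holds even with only two distinct facility costs.*

The difficulty is that a player who completes a metric must know the other player's distances almost exactly. We show that an uncertainty of one unit in many distances hides a large change in one of them. The passage from information to Hellinger distance follows [2].

PROOF: For an integer $q\ge2$, put $\Lambda=8C^2q$, $N=4\Lambda$, $J=N^2$ and $m=J\Lambda$. The points are

- a hub, of cost $0$;
- groups $X_1,\dots,X_q$ of $m$ points each, where every point costs $4Cqm$;
- candidates $y_{a,i}$ for $a\in[q]$ and $i\in[J]$, of cost $0$.

Thus $n=\Theta(C^6q^4)$. We show that the memory size $s$ is $\Omega(q)$.

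Fix a map $\lambda:\mathbb Z_N\to\{q,\dots,\Lambda\}$ that changes by at most $1$ between adjacent residues and takes each of the values $q$ and $\Lambda$ on at least a quarter of the residues. Draw independent uniform $\nu_a\in\mathbb Z_N^J$ and $\beta_a\in\{0,1\}^J$, and put $\xi_a=\nu_a+\beta_a$. Alice inserts $d(x,y_{a,i})=\lambda(\xi_{a,i})$ for all $a$, $i$ and $x\in X_a$.

Bob is given a pair $(a,i)$, the vectors $\nu_{a'}$ for $a'\ne a$, and the values $\xi_{a,i'}$ for $i'\ne i$. He deletes Alice's records for the candidates $y_{a,i'}$ with $i'\ne i$. Call the points of $X_a\cup\{y_{a,i}\}$ *special* and all others *ordinary*. Give each ordinary candidate a height:
$$h(y_{a',i'})=\min\{\lambda(\nu_{a',i'}),\lambda(\nu_{a',i'}+1)\}\ \ (a'\ne a),\qquad h(y_{a,i'})=q.$$
Bob inserts all missing records by these rules.

- A special point and an ordinary point are at distance $2\Lambda$.
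- Two non-candidates on the same side are at distance $1$.
- An ordinary candidate $y$ is at distance $h(y)$ from an ordinary non-candidate, and at distance $h(y)+h(y')$ from another ordinary candidate $y'$.

Alice's remaining records for an ordinary candidate $y$ have value $h(y)$ or $h(y)+1$. So the triangle inequality holds on the ordinary side, and it clearly holds on the special side. Both sides have diameter at most $2\Lambda$. The final records therefore form a metric for every value of $\xi_{a,i}$.

If $\lambda(\xi_{a,i})=q$, opening the hub and $y_{a,i}$ costs at most $(q-1)m+qJ\Lambda+qm\le3qm$. A $C$-approximate solution then opens no group point. If $\lambda(\xi_{a,i})=\Lambda$, opening the hub and a point of $X_a$ costs at most $6Cqm$, while any solution without a group point costs at least $m\Lambda=8C^2qm$. A $C$-approximate solution then opens a group point, and the optimum is at least $4Cqm$. Thus either kind of output tells Bob which of these two cases holds.

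Let $M$ consist of the memory contents after Alice's records and the algorithm's random string. The $\beta_a$ are independent given $\nu$, so
$$\sum_aI(M;\beta_a\mid\nu)\le s.$$
Fix $a$ and $(\nu_{a'})_{a'\ne a}$. Let $\Phi(\xi_a)$ be the entrywise square root of the distribution of $M$ given these vectors and $\xi_a$. Relative entropy is at least the squared Euclidean distance between square roots. By the triangle inequality, if $\beta_a'$ is an independent copy of $\beta_a$, then
$$\mathrm E\,\|\Phi(\nu_a+\beta_a)-\Phi(\nu_a+\beta_a')\|^2\le4s/q.\tag{8}$$
Here the expectation also ranges over $\nu$ and a uniform $a$.

**Claim:** *Let $\xi_a'$ be $\xi_a$ with a uniformly chosen coordinate $i$ resampled uniformly. Then $\mathrm E\,\|\Phi(\xi_a)-\Phi(\xi_a')\|^2\le8s/q$.*

PROOF OF CLAIM: Expand $\Phi$ in the characters of $\mathbb Z_N^J$, and let $|\omega|$ be the number of nonzero coordinates of $\omega$. For fixed $\Phi$, the expectation in the claim equals $2\sum_\omega\|\hat\Phi(\omega)\|^2|\omega|/J$. The expectation in (8) equals
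$$2\sum_\omega\|\hat\Phi(\omega)\|^2\Big(1-\prod_{j}\cos^2(\pi\omega_j/N)\Big).$$
For $\omega_j\ne0$ we have $\cos^2(\pi\omega_j/N)\le1-4/J$. By concavity in $|\omega|\in[0,J]$, we have $1-(1-4/J)^{|\omega|}\ge|\omega|/(2J)$. Comparing the sums term by term proves the claim. □

With probability at least $1/8$, one of $\lambda(\xi_{a,i})$ and $\lambda(\xi'_{a,i})$ is $q$ and the other is $\Lambda$. Bob's records are the same in the two cases, and he answers correctly with probability at least $2/3$ in each. The two distributions of $M$ are then at total variation distance at least $1/3$. By Cauchy–Schwarz this distance is at most $\|\Phi(\xi_a)-\Phi(\xi'_a)\|$. The claim gives $1/72\le8s/q$, so $s=\Omega(q)$. □

## 5 Conclusion

An unordered stream of distances can be clustered in space polynomial in $k$ and $\log(n\Delta)$. For dynamic streams we have determined both the best ratio in this space and the number of passes it takes: ratio $2$ in one pass for equal facility costs, and ratio $3$ in two passes for arbitrary costs, each up to an additive $\epsilon$.

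Three questions remain. What is the correct exponent of $k$? We have no reason to think that $8$ is optimal. Is a second pass necessary for arbitrary costs when there are no deletions? Our proof of Theorem 10 uses them. Finally, can the memory adapt to the size of the solution, as it does in Chang's algorithm, when no bound $k$ is supplied?
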